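# A Two-Thirds Law for AUC Intersection Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Equalized odds post-processing chooses a point in the intersection of the groups' ROC regions. Brown bounds the area lost from this intersection by the sum of the groups' AUC regrets $\varepsilon_a$. We ask how many groups it takes before these losses stop adding up. We show that the sum can be attained if and only if $\sum_a(2\varepsilon_a)^{1/3}\le1$. Any number of groups with regret at most $\varepsilon$ lose at most $\frac12(3\varepsilon)^{2/3}$, and this constant is optimal. We determine the worst case within a factor $7/4$ for every vector of regrets, and up to constants as a function of the Bayes error. The same transition governs learning. With $n$ samples from each of $k$ groups, a well-specified class of $M$ models, and risks of bounded density, the minimax regret has order $\min\{k\log M/n,\ (\log(M+Mkn^{-1/3})/n)^{2/3},\ 1\}$.

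## 1 Introduction

A classifier satisfies equalized odds when all protected groups share one true positive rate (TPR) and one false positive rate (FPR). Hardt et al. [9] enforce this after training, using randomized thresholds that move every group to a common point of ROC space. The available points form the intersection of the groups' ROC regions, so a weakness in one group's score is passed on to all the others. This is a concern when groups are formed by crossing several attributes, since there may then be hundreds of them.

Brown [5] studies the consistency of this procedure through the area under the intersection, called IntAUC. Its regret is the TPR given up relative to the best equalized odds classifier with the same FPR, averaged over all FPR values. Brown bounds this by the sum of the groups' AUC regrets, so the guarantee weakens with each added group. Other work treats ranking under ROC-based fairness constraints [14] and minimax fair classification at one operating point [10, 16]. We know of no work on how IntAUC regret actually grows with the number of groups.

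Our aim is to determine this growth. Regrets of size $\varepsilon$ can add up exactly for as many as $(2\varepsilon)^{-1/3}$ groups, and further groups cost very little. Suppose every group is within $0.001$ of its best AUC. Then seven groups can lose $0.007$ together, eight cannot lose $0.008$, and no number of groups can lose more than $0.0105$.

The reason is convexity. On a curved ROC boundary, a cap of area $\varepsilon$ has width about $\varepsilon^{1/3}$, so only about $\varepsilon^{-1/3}$ caps fit without overlapping. This links IntAUC to the floating bodies of convex geometry, where the exponent $2/3$ is classical. Section 2.4 explains what we owe to that theory. Our contributions are the link itself, the optimal constant for ROC regions, the dependence on finitely many unequal regrets and on the Bayes error, and the minimax theorem.

The minimax theorem shows that no learner avoids the transition. For a fixed finite model class, the optimal rate is $k/n$ until $k\approx n^{1/3}$, and grows only logarithmically in $k$ afterwards. The rate $n^{-2/3}$ at the transition is familiar from classification at a single threshold under a margin condition [13]. With enough groups, the average threshold becomes as hard as the worst one.

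## 2 Preliminaries

There are $k$ groups, each containing both labels $Y\in\{0,1\}$ with positive probability. We write $\eta_a(x)=\Pr[Y=1\mid X=x,A=a]$ and $p_a=\Pr[Y=1\mid A=a]$. Area is denoted $|\cdot|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 ROC Regions

**Definition 1** (Regions). A *region* is a compact convex subset of $T=\{(x,y):0\le x\le y\le1\}$ that contains the diagonal. The region $H_a$ of a score $f_a$ is the part of $T$ in the closed convex hull of the (FPR, TPR) pairs of the threshold sets $\{f_a>t\}$, $t\in[-\infty,\infty]$. The *Bayes region* $H_a^*$ is the region of $\eta_a$.

The Neyman–Pearson lemma gives $H_a\subseteq H_a^*$. We also use the following result.

**Theorem 1** (Comparison of Binary Experiments [3]). If the Bayes region of a pair of class-conditional laws $(P_0,P_1)$ on $[0,1]$ contains that of $(Q_0,Q_1)$, then a single Markov kernel carries $P_0$ to $Q_0$ and $P_1$ to $Q_1$.

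### 2.2 AUC Intersection Regret

**Definition 2** (IntAUC Regret [5]). The Bayes IntAUC is $\mathrm{IntAUC}^*=\frac12+|\bigcap_aH_a^*|$. The IntAUC regret of scores $f_1,\dots,f_k$ is
$$W=\Big|\bigcap_aH_a^*\Big|-\Big|\bigcap_aH_a\Big|.$$

The AUC regret of group $a$ is $|H_a^*\setminus H_a|$. This is at most the usual ranking regret, because taking a convex hull can only increase AUC.

**Definition 3** (Worst-Case Regret). For $\varepsilon_1,\dots,\varepsilon_k\in[0,\frac12]$, let $R(\varepsilon_1,\dots,\varepsilon_k)$ be the supremum of $W$ over all distributions and scores for which each group $a$ has AUC regret at most $\varepsilon_a$. When all the $\varepsilon_a$ equal $\varepsilon$, we write $R_k(\varepsilon)$.

Brown's union bound [5, Lemma 2] states that $R\le\sum_a\varepsilon_a$.

### 2.3 Profiles

The map $(x,y)\mapsto(\frac{x+y}2,\,y-x)$ preserves area. It sends a region to the set under a concave function $g$ on $[0,1]$ with
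$$0\le g(u)\le\tau(u):=2\min\{u,1-u\}.$$
We call such a function a *profile*. Its slopes lie in $[-2,2]$, and its conjugate is
$$g^*(\theta)=\max_u\,(g(u)-\theta u),\qquad\theta\in[-2,2].$$
The conjugate is convex with slopes in $[-1,0]$. It satisfies $g^*(\theta)\ge\max\{0,-\theta\}$, with equality at $\theta=\pm2$, and $g(u)=\min_\theta(g^*(\theta)+\theta u)$.

**Lemma 1** (Reduction to Profiles). $R(\varepsilon_1,\dots,\varepsilon_k)$ is the maximum of $\int(g-\min_ah_a)$ over profiles $h_a\le g$ with $\int(g-h_a)\le\varepsilon_a$. In this correspondence, $1-\mathrm{IntAUC}^*=\int(\tau-g)$.

**Proof.** Given a distribution and scores, let $g$ be the profile of $K=\bigcap_aH_a^*$ and let $h_a$ be the profile of $H_a\cap K$. Then $W=\int(g-\min_ah_a)$ and $\int(g-h_a)\le|H_a^*\setminus H_a|$.

Conversely, a region with upper boundary $r$ is the Bayes region of a variable that is uniform on $[0,1]$ when $Y=0$ and has distribution function $r$ when $Y=1$. Let $Z$ realize $g$ in this way. By Theorem 1, a kernel applied to $Z$ produces a variable $Z_a$ realizing $h_a$. Give group $a$ the features $(Z,Z_a)$ and the score $\Pr[Y=1\mid Z_a]$. Its Bayes profile is $g$, and its score has profile $h_a$.

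The maximum is attained by the Arzelà–Ascoli theorem. ∎

The scores constructed here have concave ROC curves. Hence $R$ is unchanged if it is defined using the usual ranking regret.

### 2.4 Floating Bodies

The *wet part* of a planar convex body is the union of its caps of area at most $\varepsilon$, and the remainder is its floating body. Bárány and Larman [2] show that the wet part of a body of unit area has area $O(\varepsilon^{2/3})$, and that the order is $\varepsilon\log(1/\varepsilon)$ for a fixed polygon. For a fixed body, the limiting coefficient of $\varepsilon^{2/3}$ is proportional to the affine length of the boundary [4, 12].

**Definition 4** (Affine Length). For a profile $g$, let $\Omega(g)=\int_{-2}^2\big((g^*)''(\theta)\big)^{2/3}d\theta$, using the almost-everywhere second derivative.

Since $\int(g^*)''\le1$, Hölder's inequality gives $\Omega(g)\le4^{1/3}$.

The closest earlier result to our Lemma 3 is due to Zawalski [15, Proposition 3.27]. For a $C^1$ body, it expresses the area between the boundary and the flotation curve through the affine length of the curve of cap centroids. The latter curve bounds the Ulam floating body of [11]. Lemma 3 is an inequality of the same kind that allows corners, fixed endpoints and caps of unequal area. We prove it directly.

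### 2.5 Ranking Regret and Strongly Proper Losses

**Theorem 2** (Ranking Regret [6], as stated in [1]). Let $X,X'$ be independent draws from a group with base rate $p$, and write $\eta=\eta(X)$ and $\eta'=\eta(X')$. The ranking regret of $f$ equals
$$\frac1{2p(1-p)}\,\mathbb E\Big[|\eta-\eta'|\Big(\mathbb I\{(f(X)-f(X'))(\eta-\eta')<0\}+\tfrac12\mathbb I\{f(X)=f(X')\}\Big)\Big].$$

A $\lambda$-strongly proper composite loss [1] has a strictly increasing link, whose inverse turns a score into a probability estimate $\hat\eta$. By the definition of strong properness, surrogate regret $\delta$ implies $\mathbb E(\hat\eta-\eta)^2\le2\delta/\lambda$.

## 3 Regret Bounds for Many Groups

### 3.1 Learning Procedure

We study the procedure of [5]:

- Fit one score per group by minimizing a strongly proper loss.
- Intersect the resulting regions.
- Choose an operating point in the intersection as in [9].

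Sections 3.2–3.4 apply to arbitrary scores, however they were trained. Section 3.5 analyzes the training step. As in Definition 2, all regions are population regions, so the error from estimating thresholds is not counted.

### 3.2 Tightness of the Union Bound

Our extremal examples start from the parabola $P(u)=2u(1-u)$. Over an interval of width $w$ and center $c$, the gap between $P$ and its chord is $w^2/2-2(u-c)^2$. The corresponding cap has area $w^3/3$.

**Lemma 2** (Disjoint Caps). If $s_a\ge0$ and $\sum_as_a\le1$, then some profile has caps of areas $s_a^3/2$ lying over intervals with disjoint interiors.

**Proof.** Choose consecutive intervals of lengths $s_a$ in $[0,1]$. Let $g$ be the minimum of the tangents to $P$ at their endpoints and at $0$ and $1$. Over the interval of length $s_a$, the graph of $g$ and its chord bound a triangle of vertical height $s_a^2$ and area $s_a^3/2$. ∎

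The converse rests on the cube-root inequality behind Blaschke's treatment of affine length [4].

**Theorem 3** (Exact Range of the Union Bound). $R(\varepsilon_1,\dots,\varepsilon_k)=\sum_a\varepsilon_a$ if and only if $\sum_a(2\varepsilon_a)^{1/3}\le1$.

**Proof.** For sufficiency, apply Lemma 2 with $s_a=(2\varepsilon_a)^{1/3}$ and let group $a$ lose the $a$-th cap.

For necessity, take a maximizer in Lemma 1. Equality in the union bound forces $\int(g-h_a)=\varepsilon_a$, and forces the open sets $\{h_a<g\}$ to be disjoint.

Consider a component interval $I$ of one of these sets. Let $\ell_I$ be its length and $\sigma_I$ the decrease in the slope of $g$ inside it. The concave function $h_a$ equals $g$ at the endpoints of $I$, so it lies above the chord. The area lost over $I$ is therefore at most that of the triangle between the chord and the two end tangents of $g$, which is at most $\ell_I^2\sigma_I/8$.

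Summing over all components of all the sets, we have $\sum\ell_I\le1$ and $\sum\sigma_I\le4$. Subadditivity of the cube root and Hölder's inequality give
$$\sum_a(2\varepsilon_a)^{1/3}\le\sum_I\ell_I^{2/3}(\sigma_I/4)^{1/3}\le1.\qquad∎$$

### 3.3 A Bound for Any Number of Groups

Beyond this range, we control the regret through the affine length of a profile lying between the learned profile and the Bayes profile.

**Lemma 3** (Intermediate Profile). Let $h_a\le g$ be profiles with $\int(g-h_a)\le\varepsilon$, where $\varepsilon>0$, and let $h=\min_ah_a$. There is a profile $\varphi$ with $h\le\varphi\le g$ and
$$\int(g-h)\le\tfrac12(3\varepsilon/2)^{2/3}\,\Omega(\varphi)\le\tfrac12(3\varepsilon)^{2/3}.$$

**Proof.** Put $\psi=h^*$ and $L_\theta(v)=\psi(\theta)+\theta v$. The line $L_\theta$ lies above $h$, and for almost every $\theta$ it touches $h$ at $u(\theta)=-\psi'(\theta)$. Define
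$$d(\theta,v)=g(v)-L_\theta(v),\qquad C(\theta)=\int_0^1d_+\,dv,\qquad m_j(\theta)=\int_0^1|u(\theta)-v|^j\,\mathbb I\{d>0\}\,dv.$$
Then $\partial_\theta d=u(\theta)-v$ almost everywhere.

*Step 1: every cap is small.* We have $\min_ah_a\le L_\theta$, and each $h_a$ is concave. The minimax theorem gives a probability vector $(w_a)$ with $\sum_aw_ah_a\le L_\theta$ on $[0,1]$. Hence $d_+\le\sum_aw_a(g-h_a)$, and $C(\theta)\le\varepsilon$.

*Step 2: the regret is an integral of first moments.* Fix $v$. The function $d(\cdot,v)$ is concave, has maximum $g(v)-h(v)\ge0$, and is nonpositive at $\theta=\pm2$ because $g\le\tau$. Its positive part therefore has total variation $2(g(v)-h(v))$. Integrating over $v$ gives
$$2\int(g-h)=\int_{-2}^2m_1(\theta)\,d\theta.\tag{1}$$

Now fix $\theta$. The function $d(\theta,\cdot)$ is concave and is nonnegative at $u(\theta)$. So $\{d>0\}$ is either empty or an interval with endpoints $u(\theta)-l$ and $u(\theta)+r$, where $l,r\ge0$. By the power mean inequality,
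$$m_1=\frac{l^2+r^2}2\le\Big(\frac{l^3+r^3}2\Big)^{2/3}=\Big(\frac{3m_2}2\Big)^{2/3}.\tag{2}$$

*Step 3: the second moments define a profile.* Let $F(\theta)=\frac12\int_0^1d_+^2\,dv$ and $\tilde\psi=\psi+F/\varepsilon$. The function $F$ is Lipschitz, with $F'=\int_0^1d_+\cdot(u(\theta)-v)\,dv$ almost everywhere. Since $d_+$ is Lipschitz in $\theta$ and $u$ is monotone, the product rule gives $F''=m_2\,d\theta-C\psi''$ as measures on $(-2,2)$. By Step 1,
$$\tilde\psi''=\Big(1-\frac C\varepsilon\Big)\psi''+\frac{m_2}\varepsilon\,d\theta\ \ge\ \frac{m_2}\varepsilon\,d\theta.\tag{3}$$
In particular, $\tilde\psi$ is convex.

Since $d_+\le g^*-\psi$, we have $F\le\varepsilon(g^*-\psi)/2$, and so $h^*\le\tilde\psi\le g^*$. It follows that $\tilde\psi\ge\max\{0,-\theta\}$ with equality at $\pm2$, so the slopes of $\tilde\psi$ lie in $[-1,0]$. By convex duality, $\varphi(u)=\min_\theta(\tilde\psi(\theta)+\theta u)$ is a profile between $h$ and $g$ with $\varphi^*=\tilde\psi$.

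By (3), $m_2\le\varepsilon(\varphi^*)''$ almost everywhere. Substituting into (1) and (2) proves the first inequality. The second follows from $\Omega(\varphi)\le4^{1/3}$. ∎

**Theorem 4** (Two-Thirds Law). For $\varepsilon_1,\dots,\varepsilon_k\in[0,\frac12]$, let
$$U=\min_{t\ge0}\Big\{\tfrac12(3t)^{2/3}+\sum_a(\varepsilon_a-t)_+\Big\}.$$
Then
$$\tfrac47U\le R(\varepsilon_1,\dots,\varepsilon_k)\le U.$$
For equal regrets, $U=\min\{k\varepsilon,\frac12(3\varepsilon)^{2/3}\}$. Moreover, for $\varepsilon\le\frac13$ and $k\ge2$,
$$R_k(\varepsilon)\ge\tfrac12(3\varepsilon)^{2/3}-\frac\varepsilon2-\frac1{6(k-1)^2}.\tag{4}$$
Thus $R_k(\varepsilon)\sim\frac12(3\varepsilon)^{2/3}$ whenever $\varepsilon\to0$ and $k\varepsilon^{1/3}\to\infty$.

**Proof.** *Upper bound.* The case $t=0$ is the union bound. For $t>0$, take profiles as in Lemma 1 and set
$$\tilde h_a=g-\frac{t}{\max\{t,\varepsilon_a\}}(g-h_a).$$
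This is a convex combination of $g$ and $h_a$, hence a profile. It satisfies $\int(g-\tilde h_a)\le t$ and $\int(\tilde h_a-h_a)\le(\varepsilon_a-t)_+$. Now integrate
$$g-\min_ah_a\le\big(g-\min_a\tilde h_a\big)+\sum_a(\tilde h_a-h_a)$$
and apply Lemma 3. For equal regrets, the expression defining $U$ is concave on $[0,\varepsilon]$ and increasing afterwards, so its minimum is at $0$ or $\varepsilon$.

*Lower bound.* Sort the numbers $s_a=(2\varepsilon_a)^{1/3}\le1$ in decreasing order. If their sum is at most $1$, Theorem 3 applies. Otherwise let $m\ge1$ be the largest index with $s_1+\dots+s_m\le1$. Put $s=s_{m+1}$ and $\rho=1-\sum_{a\le m}s_a<s$. Lemma 2 gives
$$2R\ge\rho^3+\sum_{a\le m}s_a^3.$$
Take $t=s^3/2$ in the definition of $U$. Using $(3/2)^{2/3}<21/16$, then the AM–GM inequality $3s^2\rho\le4\rho^3+s^3$ and $m\ge1$, we obtain
$$\begin{aligned}2U&\le\tfrac{21}{16}s^2\Big(\rho+\sum_{a\le m}s_a\Big)+\sum_{a\le m}(s_a^3-s^3)\\&\le\tfrac74\rho^3+\sum_{a\le m}\Big(s_a^3+\tfrac{21}{16}s^2s_a-\tfrac9{16}s^3\Big).\end{aligned}$$
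Each summand increases in $s$ on $[0,s_a]$, so it is at most $\frac74s_a^3$. Hence $U\le\frac74R$.

*The constant.* Let $g=P$ and $w=(3\varepsilon)^{1/3}$. Each group loses a cap of width $w$, with the centers equally spaced from $w/2$ to $1-w/2$. The two outer half-caps contribute $w^3/3$. Between the extreme centers, the gap is at least $w^2/2$ minus twice the squared distance to the nearest center. Therefore
$$W\ge\frac{w^3}3+\frac{(1-w)w^2}2-\frac{(1-w)^3}{6(k-1)^2},$$
which implies (4). ∎

### 3.4 Dependence on the Bayes Error

The parabola has AUC $5/6$. On easier problems the regret saturates sooner. Let $R_k(\varepsilon,b)$ be the worst case under the added condition $\mathrm{IntAUC}^*\ge1-b$.

**Theorem 5** (Small Bayes Error). Let $0<\varepsilon\le\frac12$, $0\le b\le\frac12$ and $\Lambda=\log(1/\max\{b,\varepsilon\})$. Then
$$R_k(\varepsilon,b)\asymp\min\big\{k\varepsilon,\ \varepsilon\Lambda+(\varepsilon\Lambda)^{2/3}b^{1/3}\big\}.$$

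**Proof.** *Upper bound.* Take $\varphi$ from Lemma 3, so that $\int(\tau-\varphi)\le b+W$. For each $j\ge0$, the slopes with $2^{-j}<2-|\theta|<2^{1-j}$ form two intervals of length $2^{-j}$. Let $I$ be one of them, and let $\ell\le1$ be the length of the interval of $u$ on which the slope of $\varphi$ lies in $I$. Then $\int_I(\varphi^*)''\le\ell$. By Hölder's inequality, $I$ contributes at most $(2^{-j}\ell^2)^{1/3}$ to $\Omega(\varphi)$.

On that interval of $u$, the function $2u-\varphi$ increases and the function $2(1-u)-\varphi$ decreases, both at rate at least $2^{-j}$. Both are nonnegative, so their minimum $\tau-\varphi$ has integral at least $2^{-j}\ell^2/4$ there. These intervals do not overlap, so the numbers $2^{-j}\ell^2$ sum to at most $4(b+W)$. Applying Hölder's inequality to the terms with $j<J$, and using $\ell\le1$ for the rest, gives
$$\Omega(\varphi)\le(2J)^{2/3}\big(4(b+W)\big)^{1/3}+10\cdot2^{-J/3}.$$
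With $J=\lceil\Lambda/\log2\rceil$, Lemma 3 yields $W^3\lesssim(\varepsilon\Lambda)^2(b+\varepsilon+W)$. Together with the union bound, this proves the upper bound.

*Lower bound, first term.* Use coordinates $x$ and $z=1-y$, and let every Bayes region be $T$. For $0\le i<\lfloor\log_2(1/\varepsilon)\rfloor$, consider the corner triangle with legs $2^{-i}$ and $2^{i+1}\varepsilon$ on the $x$ and $z$ axes. Each is a cap of area $\varepsilon$. Their portions with $2^{-i-1}<x<2^{-i}$ are disjoint and have area $\varepsilon/4$. Assigning distinct caps to as many groups as possible gives $W\gtrsim\min\{k,\Lambda\}\varepsilon$.

*Lower bound, second term.* We may assume $b>\varepsilon$, so that $J:=\lfloor\log_2(1/b)\rfloor\asymp\Lambda$, and also $b\ge48J\varepsilon$. Otherwise the second term is $O(\varepsilon\Lambda)$.

Put $\beta=b/(4J)$ and take the points $(2^{-i},2^i\beta)$, $1\le i\le J+1$, on the hyperbola $xz=\beta$. Join consecutive points by chords, and continue from the two extreme points to the axes along the tangents. This convex chain lies in $T$, and the area below it is $(2+3J/4)\beta\le b$.

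Each of the $J$ chords forms a triangle of area $\beta/12$ with the tangents at its endpoints. Map $T$ affinely onto each triangle, sending the diagonal to the chord, and replace the chord by the image of the curve from Lemma 2. The chain stays convex and the area below it does not increase. It now has
$$J\big\lfloor(b/(48J\varepsilon))^{1/3}\big\rfloor\gtrsim\Lambda^{2/3}(b/\varepsilon)^{1/3}$$
non-overlapping caps of area $\varepsilon$. Using it as the common Bayes boundary gives $W\gtrsim\min\{k\varepsilon,(\varepsilon\Lambda)^{2/3}b^{1/3}\}$. ∎

### 3.5 Surrogate Regret Bounds and Minimax Rates

We say that the *risk density is bounded by $B$* if, within each group, $\eta_a(X)$ has a density at most $B$. Necessarily $B\ge1$. The next estimate is in the style of the low-noise bounds of [7, 1].

**Lemma 4** (Linear Transfer Within a Group). If the risk density is bounded by $B$, an estimate $\hat\eta_a$ has AUC regret at most $16B^2\,\mathbb E(\hat\eta_a-\eta_a)^2$.

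**Proof.** Write $e=|\hat\eta_a-\eta_a|$. A pair that is misordered or tied satisfies $|\eta-\eta'|\le2\max\{e(X),e(X')\}$. By symmetry, the expectation in Theorem 2 is at most
$$2\,\mathbb E\big[|\eta-\eta'|\,\mathbb I\{|\eta-\eta'|\le2e(X)\}\big]\le8B\,\mathbb Ee^2,$$
where we integrated over $\eta'$ first. The density bound also gives $\min\{p_a,1-p_a\}\ge1/(2B)$, so $p_a(1-p_a)\ge1/(4B)$. ∎

**Corollary 1** (Surrogate Regret Bound). Suppose the risk density is bounded by $B$, and $f_a$ has regret $\delta_a$ for a $\lambda$-strongly proper composite loss. Then
$$W\le\min\Big\{\frac{32B^2}\lambda\sum_a\delta_a,\ \ \frac12\Big(\frac{96B^2}\lambda\max_a\delta_a\Big)^{2/3}\Big\}.$$

**Proof.** Lemma 4 bounds the AUC regret of group $a$ by $32B^2\delta_a/\lambda$. Apply Theorem 4. ∎

Now let $\mathcal F$ be a known class of $M\ge2$ functions with values in $[0,1]$. Call a distribution *admissible* if every $\eta_a$ belongs to $\mathcal F$ and the risk density is bounded by $B$. A learner receives $n$ independent samples from each group. Put
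$$D=\log\big(M(1+kn^{-1/3})\big),\qquad r(n,k,M)=\min\Big\{\frac{k\log M}n,\ \Big(\frac Dn\Big)^{2/3},\ 1\Big\}.$$

**Theorem 6** (Minimax IntAUC Regret). For all $n,k\ge1$ and $M\ge2$:

1. For every class $\mathcal F$ and every admissible distribution, minimizing empirical squared loss over $\mathcal F$ separately in each group gives $\mathbb EW\lesssim B^2\,r(n,k,M)$.
2. There is a class $\mathcal F$ such that every learner has $\mathbb EW\gtrsim r(n,k,M)$ on some admissible distribution with $B=1$. The learner may pool the groups' data, randomize, and output scores outside $\mathcal F$.

**Proof of part 1.** Fix a group and $f\in\mathcal F$, and let $\delta=\mathbb E(f-\eta_a)^2$. The excess loss $(Y-f)^2-(Y-\eta_a)^2$ lies in $[-1,1]$, has mean $\delta$, and has second moment at most $4\delta$. By Bernstein's inequality, its empirical mean is nonpositive with probability at most $e^{-n\delta/10}$.

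Let $\gamma=160B^2/n$, and let $\varepsilon_a$ be the AUC regret of the fitted score. A union bound over $\mathcal F$ and Lemma 4 give
$$\Pr[\varepsilon_a>\gamma(\log M+x)]\le e^{-x}\qquad(x\ge0).$$
Hence $\mathbb EW\le\sum_a\mathbb E\varepsilon_a\le k\gamma(\log M+1)$. Theorem 4 with $t=\gamma D$ also gives
$$\mathbb EW\le\tfrac12(3\gamma D)^{2/3}+\frac{k\gamma}{1+kn^{-1/3}}\lesssim B^2(D/n)^{2/3}.$$
Finally, $W\le\frac12$ always holds. ∎

**Proof of part 2.** We make different groups hard to learn at different risk levels. Choose an integer $1\le N\le k$ and a width $\Delta>0$ such that, with $q=\lfloor k/N\rfloor$,
$$N\Delta\le\tfrac12,\qquad72n\Delta^3\le\log(qM).\tag{5}$$
We show that $\mathbb EW\gtrsim N\Delta^3$ for some admissible distribution, and then choose $N$ and $\Delta$.

*Step 1: the class.* Take disjoint intervals $I_1,\dots,I_N\subset[\frac14,\frac34]$ of length $\Delta$, with centers $c_j$. Assign each group to one interval, so that every interval receives at least $q$ groups. A group assigned to $I_j$ has features $(j,S,\xi)$, where $S$ is uniform on $[0,1]$ and $\xi$ is independent and uniform on $\{0,1\}^M$. Let $\mathcal F$ consist of the functions
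$$\eta^{(i)}(j,s,\xi)=\begin{cases}2c_j-s&\text{if }s\in I_j\text{ and }\xi_i=1,\\ s&\text{otherwise,}\end{cases}\qquad i=1,\dots,M.$$
Every $\eta^{(i)}(X)$ is uniform on $[0,1]$. So $B=1$, all base rates are $\frac12$, and every Bayes profile is the parabola $P$.

*Step 2: a score fits at most one index.* Fix a group assigned to $I_j$, with feature law $\mu$, and let $E_i=\{\eta^{(i)}>c_j\}$. These sets have equal measure, and $\mu(E_i\triangle E_{i'})=\Delta/2$ for $i\ne i'$. Say that a score *fits* $i$ if one of its threshold sets $E$ has $\mu(E\triangle E_i)<\Delta/8$.

Suppose a score fits distinct indices $i,i'$ through threshold sets $E,E'$. These sets are nested, so $\mu(E\triangle E')=|\mu(E)-\mu(E')|<\Delta/4$. The triangle inequality then gives $\mu(E_i\triangle E_{i'})<\Delta/2$, a contradiction.

*Step 3: failing to fit removes a cap.* Let $i$ be the group's true index and let $\theta=4c_j-2$. In profile coordinates, a set $E$ has abscissa $u=\mu(E)$ and height $v=\int_E(4\eta^{(i)}-2)\,d\mu$. Since $\eta^{(i)}$ is uniform,
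$$P^*(\theta)-(v-\theta u)=4\int_{E\triangle E_i}|\eta^{(i)}-c_j|\,d\mu\ge\mu(E\triangle E_i)^2.$$
If the score does not fit $i$, its profile therefore lies at least $\Delta^2/64$ below the tangent to $P$ at $1-c_j$. The intersection then loses a cap of width $\Delta/\sqrt{32}$ centered at $1-c_j$, whose area exceeds $\Delta^3/600$. The caps for different $j$ are disjoint.

*Step 4: some group fails.* For each $j$, select $q$ of its groups and consider $K=q(M-1)+1$ hypotheses. Under the null hypothesis, all groups assigned to $I_j$ have index $1$. Under each other hypothesis, exactly one selected group has a specified index different from $1$. Draw a hypothesis uniformly, independently for each $j$. For fixed $j$, the data of the other intervals are then independent noise.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The regression functions differ by at most $\Delta$, on a set of measure at most $\Delta$ where they lie in $[\frac14,\frac34]$. So the law of the data under each hypothesis has divergence at most $6n\Delta^3$ from the null law.

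Let $\sigma$ be the probability that all $q$ selected scores fit the indices given by the drawn hypothesis. If the data were instead generated from the null law, this event would have probability at most $1/K$ by Step 2. We apply the data-processing form of Fano's inequality [8]. If $\sigma\ge\frac34$, it gives
$$6n\Delta^3\ge\mathrm{kl}(\tfrac34,\tfrac1K)>\tfrac16\log K\ge\tfrac1{12}\log(qM).$$
The strict inequality is checked directly for $K=2$, and follows from $\mathrm{kl}(\frac34,\frac1K)\ge\frac34\log K-0.57$ for $K\ge3$. The last inequality uses $K\ge\max\{q,M\}$.

This contradicts (5), so $\sigma<\frac34$. By Step 3, the average of $\mathbb EW$ over the hypotheses is at least $N\Delta^3/2400$.

*Step 5: the parameters.* If $k^3\log M\le n$, take $N=k$ and $\Delta=(\log M/(72n))^{1/3}$. Then (5) holds and $N\Delta^3=k\log M/(72n)$.

Otherwise take $N=\lceil(n/D)^{1/3}\rceil\le k$ and $\Delta=1/(7N)$. Since $N\le3n^{1/3}$, we have $q\ge k/(2N)\ge kn^{-1/3}/6$. Hence $D\le\log(7qM)\le4\log(qM)$. Since $n\Delta^3\le D/343$, condition (5) holds, and
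$$N\Delta^3=\frac1{343N^2}\gtrsim\min\{(D/n)^{2/3},1\}.$$
In both cases $N\Delta^3\gtrsim r(n,k,M)$. ∎

## 4 Future Directions

We know $R_k(\varepsilon)$ exactly for $k\le(2\varepsilon)^{-1/3}$, and asymptotically for $k\gg\varepsilon^{-1/3}$ as $\varepsilon\to0$. In between, Theorem 4 determines it only within a constant factor. The extremal examples are polygons on one side of this window and a parabola on the other, and it would be interesting to know how one turns into the other.

Our minimax theorem concerns the regions that learned scores make available. Selecting a point in those regions from a sample adds estimation error and gives only approximate equalized odds, and we have not determined the joint rate for the two steps. The theorem also assumes a well-specified class. Without that assumption, the best score in the class need not dominate the others at every FPR, so a different benchmark is needed.

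## References

[1] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014. arXiv:1207.0268.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[3] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[4] W. Blaschke. *Vorlesungen über Differentialgeometrie II: Affine Differentialgeometrie*. Springer, 1923.

[5] W. Brown. Surrogate regret bounds for equalized odds. Manuscript.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[7] S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In *ICML*, 2011.

[8] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35, 2020.

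[9] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

[10] X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

[11] H. Huang, B. A. Slomka, and E. M. Werner. Ulam floating bodies. arXiv:1803.08224, 2018.

[12] C. Schütt and E. Werner. The convex floating body. *Mathematica Scandinavica*, 66, 1990.

[13] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 2004.

[14] R. Vogel, A. Bellet, and S. Clémençon. Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints. arXiv:2002.08159, 2020.

[15] B. Zawalski. On the homothety conjecture for the body of flotation and the body of buoyancy on a plane. arXiv:2507.11850, 2025.

[16] X. Zeng, G. Cheng, and E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
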